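# Simultaneous Attitude Tracking and Reaction Wheel Life Extension: The Exact Value of Wear Detection for Four-Wheel Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaction wheel health is estimated so that a mission can last longer. We determine how much life such estimates can guarantee when wheels wear with accumulated torque impulse, and neither the wear curves nor the future maneuvers are known. The benchmark is a clairvoyant allocator that knows both. For four wheels with any three axes independent, exact health readings, and no torque or speed limits, we find the best deterministic guarantee for every scale-invariant class of wear curves. If wear is only known to become detectable between fractions $a$ and $b$ of a wheel's life, the guarantee is exactly $\min\{1-b,\ 2a/(2a+b)\}$ of the clairvoyant life. A median allocation law with one alarm per wheel attains it. The health-weighted pseudo-inverse guarantees no positive fraction, even under proportional wear. For larger arrays we prove bounds that are uniform in the number of wheels. An adaptive controller using noise-free wheel speeds retains the threshold-detection guarantees, up to a margin, while tracking attitude without an excitation condition.

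## Introduction

A spacecraft that points with Reaction Wheels (RW) loses full torque authority once its surviving wheels no longer span three axes. Redundant arrays postpone that moment. They also leave a choice: each torque can be shared among the wheels in many ways, and the sharing decides which wheels wear out first. The choice must be made before the controller knows how durable each wheel is, or which axes the rest of the mission will need.

Reference 1 combines attitude tracking with online health estimation by Integral Concurrent Learning, and Reference 2 tests this design on hardware. Its pseudo-inverse allocation stops commanding a wheel once the wheel is found to have failed. Health is modeled as constant, so the analysis does not address the effect of the allocation on later failures.

Health-aware control studies that effect. Reference 3 models degradation by accumulated control effort, and References 4–6 redistribute effort using prognostic, health or reliability indicators. For spacecraft, Reference 7 extends useful life by maximizing a one-step reliability prediction. To our knowledge, these works do not determine what fraction of the best possible life can be guaranteed, or what health information this requires.

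Comparison with a clairvoyant is standard in online load balancing and routing [8–10]. There the capacities are known, and the general bounds grow logarithmically with the number of resources. Reference 10 treats rings, which, like four-wheel arrays, have one redundant degree of freedom. Here the capacities are unknown, and are learned only by consuming them.

This paper lets health depend on accumulated absolute torque impulse through unknown curves from a known scale-invariant class. Allocators are deterministic, and actuator limits are not imposed. There are three results.

1. With exact health readings and four wheels having any three axes independent, the best guaranteed life fraction is given by the formula in Eq. (4). The formula is also an upper bound for every array containing four such wheels.
2. With exact health readings and any number of wheels, a positive fraction is guaranteed whenever that formula is positive. Under proportional wear, if no wheel is indispensable, the fraction exceeds $0.618$.
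3. When wear is detected by a threshold, an adaptive controller with noise-free measurements combines the corresponding guarantees with semi-global practical tracking, up to a margin for the initial error and the estimator window.

The exact value for five or more wheels is not determined.

Several tools are borrowed. The tracking law is that of Reference 1. Two-scenario adversaries and exponential prices come from online algorithms [8, 9, 11]. The maximum-volume argument in Lemma 2 is the standard bound on total sensitivity [12]. The number $0.618$ comes from a known projection constant [13].

The next section presents the model. The two after it give the control design and its analysis. Worked cases and conclusions follow.

## Spacecraft Attitude Dynamics

### Equation of Motion

Let $J$ be the spacecraft inertia, $\omega$ its angular velocity, $J_{RW}$ the flywheel inertia, and $\Omega\in\mathbb R^N$ the wheel speeds. The columns of $G\in\mathbb R^{3\times N}$ are the unit spin axes $\hat s_i$. Wheel $i$ has health $\phi_i$, receives the command $u_i$, and delivers the torque $v_i=\phi_iu_i$. Then

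$$
J\dot\omega=-\omega\times H+Gv,\qquad J_{RW}\dot\Omega=-v,\qquad H=J\omega+J_{RW}G\Omega. \tag{1}
$$

The total momentum $H$ is constant in the inertial frame.

### Wear Model

The *usage* and health of wheel $i$ are

$$
d_i(t)=\int_0^t|v_i|\,dt',\qquad \phi_i(t)=f_i(d_i(t)). \tag{2}
$$

**Assumption 1.** The wear curves $f_i$ are unknown members of a known nonempty class $\mathcal F$. Each $f\in\mathcal F$ has a life $L_f\in(0,\infty)$. On $[0,L_f)$ it is nonincreasing and Lipschitz, with values in $[\underline\phi,1]$ for a known $\underline\phi\in(0,1)$. From $L_f$ onward it is zero. The class is scale invariant: if $f\in\mathcal F$ and $\kappa>0$, then $f(\cdot/\kappa)\in\mathcal F$.

We write $L_i=L_{f_i}$. Scale invariance says that durability is not known in advance. Two classes will recur.

- *Proportional wear*, $\mathcal F_{\rm lin}$, consists of the curves $f(d)=1-(1-\underline\phi)d/L_f$ for $d<L_f$.
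- *Threshold detection*, $\mathcal F_{a,b}$, is defined by a level $\ell\in[\underline\phi,1)$ and numbers $0<a\le b<1$. It contains every admissible curve whose crossing point $e_f=\inf\{d:f(d)\le\ell\}$ lies in $[aL_f,bL_f]$.

**Assumption 2.** $G$ has rank three. Attitude, $\omega$ and $\Omega$ are measured without noise. Wheel torques and speeds are not limited.

Four wheels are in *general position* if any three of their axes are independent.

## Control Design

### Control Objective

A *mission* is a piecewise continuous torque demand $\tau:[0,T]\to\mathbb R^3$. Every such demand comes from an attitude reference, by taking $H=0$ and $J\dot\omega_d=\tau$. Its *load* is

$$
\Lambda(\tau)=\inf_{v^*:\,Gv^*=\tau}\ \max_i\ \frac1{L_i}\int_0^T|v_i^*|\,dt. \tag{3}
$$

A clairvoyant can fly every mission with $\Lambda<1$ and none with $\Lambda>1$. If a maneuver cycle is repeated, the load is proportional to the number of cycles.

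A *causal allocator* chooses $v(t)$ deterministically from the demand up to time $t$ and the health records, meaning the curves $f_i$ restricted to $[0,d_i(t)]$. It *guarantees* $\rho$ if it delivers $Gv=\tau$ on every mission with $\Lambda(\tau)<\rho$, for every choice of curves in $\mathcal F$. Let $\Theta(G,\mathcal F)$ be the supremum of the fractions that can be guaranteed.

The objective is to find $\Theta$ and to approach it while tracking attitude. Let $\Delta(f,g)=\inf\{d\ge0:f(d)\ne g(d)\}$, with $\Delta(f,f)=\infty$, and define

$$
\rho^*(\mathcal F)=\inf_{f,g\in\mathcal F}\ \max\left\{1-\frac{\Delta(f,g)}{L_f},\ \frac{2L_f}{2L_f+L_g}\right\}. \tag{4}
$$

The first term is the fraction of the life of $f$ that remains when it can first be distinguished from $g$. The second is small when $g$ is much more durable than $f$. Taking $f=g$ gives $\rho^*\le2/3$.

### Control Development

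**Tracking law.** Let $\sigma_e$ be the error Modified Rodrigues Parameters, $\tilde R$ the corresponding rotation, and $\tilde\omega=\omega-\tilde R\omega_d$. The error kinematics are

$$
\dot\sigma_e=\tfrac14B\tilde\omega,\qquad B=(1-\sigma_e^T\sigma_e)I_3+2\sigma_e^\times+2\sigma_e\sigma_e^T.
$$

Fix symmetric positive definite gains $\alpha,K$ and a scalar $\beta>0$, and set $r=\dot\sigma_e+\alpha\sigma_e$. As in Reference 1, the requested torque is

$$
u_d=\omega\times H+J\tilde R\dot\omega_d-J\tilde\omega^\times\tilde R\omega_d+4JB^{-1}\left[-\tfrac14\dot B\tilde\omega-\alpha\dot\sigma_e-Kr-\beta\sigma_e\right]. \tag{5}
$$

**Adaptation law.** Fix $\delta>0$ and set $\hat\phi_i(0)=1$. A window of wheel $i$ closes each time $\int|u_i|\,dt$ has grown by $\delta$. The estimate is updated at that moment and held until the next window closes:

$$
\hat\phi_i\leftarrow\frac{J_{RW}}{\delta}\int_{\rm window}|\dot\Omega_i|\,dt,\qquad u_i=\frac{z_i}{\hat\phi_i}. \tag{6}
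$$

Here $z$ is the allocated torque, with $Gz=u_d$. If $\hat\phi_i<\underline\phi$, the wheel is *retired* and $u_i=z_i=0$ thereafter.

The allocation laws below keep the *booked usage* $\hat d_i=\int|z_i|\,dt$. With exact health records we instead take $z=v$, so $\hat d_i=d_i$, and a wheel is retired when it fails.

Wheel $i$ raises one alarm, when $\hat d_i$ reaches a value $c_i$ that is not known beforehand. The alarms have *type* $[a,b]$ if $aL_i\le c_i\le bL_i$ for all $i$.

**Median law for four wheels in general position.** The kernel of $G$ is spanned by a vector $\nu$ with no zero entry. Multiply the $i$th column by $\nu_i$, divide the $i$th torque by $\nu_i$, and divide its usage, life and alarm value by $|\nu_i|$. Loads and alarm types are unchanged. In these units, the solutions of $Gz=\tau$ are

$$
z_i=y_i-x,\qquad y=G^\dagger\tau,\qquad x\in\mathbb R. \tag{7}
$$

For each pair $P=\{i,j\}$, let $I_P$ be the closed interval between $y_i$ and $y_j$, and define

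$$
A_P(t)=\int_0^t\operatorname{dist}(x,I_P)\,dt',\qquad c_P=\min\{c_i,c_j\}. \tag{8}
$$

There are three partitions of the wheels into pairs $P,Q$, where $1\in P$. Each partition has one *selected* pair, chosen in three stages:

1. Select $P$ until $A_P=c_P$.
2. Then select $Q$ until $A_Q=c_Q$.
3. From then on, select the pair with the larger of $c_P,c_Q$, taking $P$ in a tie.

This rule is causal. Indeed $A_P\le\hat d_i$ for both $i\in P$, so the alarm that defines $c_P$ has been raised by the time $A_P$ reaches $c_P$.

Order the coordinates as $y_{(1)}\le\dots\le y_{(4)}$. If $y_{(2)}=y_{(3)}$, let $x$ be this common value. Otherwise the lower two and upper two wheels form a partition. Take $x=y_{(3)}$ if its lower pair is selected, and $x=y_{(2)}$ if its upper pair is selected. Once a wheel $i$ is retired, take $x=y_i$.

The law switches at most seven times. Between switches it is continuous and piecewise linear in $\tau$.

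**Price law for any number of wheels.** Suppose the alarms have type $[a,b]$. Fix $\rho>0$ and an integer $m\ge1$, and put

$$
S=\min\{N,6\},\qquad h=S^{1/m}-1,\qquad C_m=1+mh.
$$

Then $C_m\to1+\ln S<2.8$ as $m\to\infty$.

Let $E(t)$ be the span of the axes of the wheels that have not raised an alarm. Whenever $E$ shrinks, the wheels whose axes leave it form a *batch*. All of them have raised alarms. For a wheel $i$ in a batch $\mathcal B$, put $M_i=\rho c_i/a$ and $q_i=M_i\hat s_i$. Choose a representation

$$
q_i=\sum_{j\in\mathcal B}\gamma_{ji}q_j\quad\text{that minimizes}\quad\mu_i=\max_{j\in\mathcal B}|\gamma_{ji}|. \tag{9}
$$

Note that $0<\mu_i\le1$. Each batched wheel has a virtual input $w_i$, a counter $W_i=\int|w_i|\,dt$, and a price

$$
p_i=\frac{\mu_i}{S}(1+h)^{m_i},\qquad m_i=\min\{m,\lfloor W_i/h\rfloor\}. \tag{10}
$$

The virtual inputs solve

$$
\min_w\ \sum_ip_i|w_i|\quad\text{subject to}\quad\tau-\sum_iw_iq_i\in E, \tag{11}
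$$

where both sums run over the batched wheels. While $m_i<m$, wheel $i$ delivers $w_iq_i$ itself. Once $m_i=m$, its batch delivers this torque through Eq. (9). The remainder in $E$ is delivered by the pseudo-inverse of the wheels without an alarm.

The prices and $E$ change finitely often. Between changes, choose the minimizer to be continuous and piecewise linear in $\tau$. This is possible by triangulating the boundary of the convex hull of the points $\pm q_i/p_i$ in $\mathbb R^3/E$.

## Stability and Life Analysis

The analysis treats four wheels first and then general arrays, both with exact health records. The last theorem closes the loop with the adaptation law.

### Four Wheels

**Lemma 1.** Apply the median law with alarms of type $[\rho/2,1-\rho]$, where $0<\rho\le2/3$. Suppose wheel $i$ is retired only when $\hat d_i\ge L_i$. If the demand on $[0,t]$ has load less than $\rho$, then at most one wheel is retired by time $t$.

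**Proof.** Choose an allocation $v_i^*=y_i-x^*$ whose usages satisfy $d_i^*<\rho L_i$ for all $i$. Define $A_P^*$ by Eq. (8) with $x^*$ in place of $x$.

Before the first retirement, $x\in[y_{(2)},y_{(3)}]$. For each partition this gives

$$
\operatorname{dist}(x,I_P)+\operatorname{dist}(x,I_Q)=\operatorname{dist}(I_P,I_Q)\le\operatorname{dist}(x^*,I_P)+\operatorname{dist}(x^*,I_Q).
$$

Hence $A_P+A_Q\le A_P^*+A_Q^*$. Moreover, only the account of the selected pair can grow. We claim that, up to the first retirement, every pair satisfies

$$
A_P\le A_P^*+c_P. \tag{12}
$$

This is clear if $A_P\le c_P$. Otherwise its partition is in the third stage with $P$ selected, so the complementary pair has $A_Q=c_Q\le c_P$. For both $k\in Q$ we have $A_Q^*\le d_k^*<\rho L_k\le2c_k$, so $A_Q^*\le2c_Q$. Therefore

$$
A_P\le A_P^*+A_Q^*-A_Q\le A_P^*+c_Q\le A_P^*+c_P.
$$

Suppose now that $i$ and $j$ are the first two wheels retired, in this order or simultaneously, and let $P=\{i,j\}$. After the first retirement, $x=y_i\in I_P$. Thus $A_P$ is frozen and Eq. (12) persists. Integrate the identity

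$$
|y_i-x|+|y_j-x|=|y_i-y_j|+2\operatorname{dist}(x,I_P)
$$

for both $x$ and $x^*$, up to the second retirement. This yields

$$
\hat d_i+\hat d_j=d_i^*+d_j^*+2(A_P-A_P^*)<\rho(L_i+L_j)+c_i+c_j\le L_i+L_j.
$$

The two wheels therefore cannot both have been retired. ∎

**Theorem 1.** Under Assumptions 1 and 2, every array containing four wheels in general position satisfies $\Theta(G,\mathcal F)\le\rho^*(\mathcal F)$. If the array consists of these four wheels, then

$$
\Theta(G,\mathcal F)=\rho^*(\mathcal F), \tag{13}
$$

and every smaller fraction is guaranteed by the median law with one alarm per wheel.

**Proof.** *Construction of the alarm.* Let $0<\rho<\rho^*$. For a wheel with curve $g$, let

$$
L^-(s)=\inf\{L_f:\ f\in\mathcal F,\ f=g\text{ on }[0,s]\}.
$$

This is the shortest life consistent with the health record at usage $s$. Raise the alarm at the first $s>0$ such that

$$
s\ge(1-\rho)L^-(s). \tag{14}
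$$

The value $s=(1-\rho)L_g$ satisfies Eq. (14). Conversely, let $s>0$ satisfy it. Choose curves $f_k\in\mathcal F$ that agree with $g$ on $[0,s]$ and have $L_{f_k}\to L^-(s)$. Then

$$
\limsup_k\left(1-\frac{\Delta(f_k,g)}{L_{f_k}}\right)\le\rho<\rho^*.
$$

By Eq. (4), $2L_{f_k}/(2L_{f_k}+L_g)>\rho$ for large $k$. Equivalently, $\rho L_g<2(1-\rho)L_{f_k}$. Passing to the limit gives $\rho L_g\le2s$.

The positive solutions of Eq. (14) are thus bounded below by $\rho L_g/2$. Their infimum is itself a solution, because $L^-$ is nondecreasing. The alarms therefore have type $[\rho/2,1-\rho]$. By Lemma 1, three wheels survive every mission of load less than $\rho$, and they deliver the demand.

*Upper bound.* Let $\rho^*<\rho<1$. By Eq. (4), there are $f,g\in\mathcal F$ and a number $s$ such that

$$
(1-\rho)L_f<s<\min\{\Delta(f,g),\ \rho L_g/2\}.
$$

Choose $s'\in(0,\rho L_f)$ and then $\varepsilon>0$ such that

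$$
s+s'-\varepsilon>L_f,\qquad s+\varepsilon<\Delta(f,g).
$$

Number the four wheels $1,\dots,4$ and use the units of Eq. (7) for them. By scale invariance, each may be given the curve $f$ or $g$ in these units.

Give any further wheels fixed curves with very short lives. Their total torque is equivalent to additional torques $\tilde v_1,\dots,\tilde v_4$ on the first four wheels, and short enough lives ensure $\int|\tilde v_i|\,dt\le\varepsilon$. Any allocator that meets the demand then has $v_i+\tilde v_i=y_i-x$. Consequently $\bar d_i=\int|y_i-x|\,dt$ differs from $d_i$ by at most $\varepsilon$.

Consider two scenarios. Both begin with the demand $y=\psi(t)(1,1,0,0)$, where $\int|\psi|\,dt=2s$. They differ in the curves and in a second stage, for which $\int|\psi|\,dt=s'$.

| Scenario | Wheels 1, 2 | Wheels 3, 4 | Second stage |
|---|---|---|---|
| A | $f$ | $g$ | $y=\psi(t)(1,-1,0,0)$ |
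| B | $g$ | $f$ | $y=\psi(t)(0,0,1,-1)$ |

A clairvoyant flies the first stage on the pair with curve $g$ and the second on the pair with curve $f$. Both missions therefore have load at most $\max\{2s/L_g,\ s'/L_f\}<\rho$.

Suppose a causal allocator completes both. During the first stage $\bar d_1=\bar d_2$ and $\bar d_3=\bar d_4$, and at its end $\bar d_1+\bar d_3\ge2s$. Some pair therefore reaches $\bar d=s$ during this stage. Until this first happens, the four usages are at most $s+\varepsilon<\Delta(f,g)$. The health records, and hence the allocator's actions, are the same in both scenarios up to that moment.

Take the scenario in which that pair has curve $f$. The second stage adds at least $2s'$ to the sum of its two values of $\bar d$. Its total usage is then at least $2s+2s'-2\varepsilon>2L_f$, which is impossible. ∎

The upper bound survives any finite preview of the demand, since a long idle interval can be inserted between the stages. The choice $f=g$ shows that disclosing the curves in advance cannot raise the guarantee above $2/3$.

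**Corollary 1.** For four wheels in general position,

$$
\Theta(G,\mathcal F_{\rm lin})=\frac23,\qquad \Theta(G,\mathcal F_{a,b})=\min\left\{1-b,\ \frac{2a}{2a+b}\right\}. \tag{15}
$$

**Proof.** Distinct curves in $\mathcal F_{\rm lin}$ have $\Delta=0$, and equal curves give $2/3$ in Eq. (4).

For $\mathcal F_{a,b}$, let $\rho$ be the stated minimum. Set $c_i=(1-\rho)e_{f_i}/b$. This alarm is causal because $1-\rho\ge b$. It has type $[\rho/2,1-\rho]$ because $(1-\rho)a/b\ge\rho/2$. By Lemma 1, the fraction $\rho$ is guaranteed.

For the reverse inequality, let $f$ have life $1$, equal $1$ up to usage $b-\varepsilon$, fall linearly to $\ell$ at usage $b$, and remain there until failure. Pairing $f$ with $f(\cdot/\kappa)$, and letting $\kappa\to\infty$ and $\varepsilon\to0$, gives $\rho^*\le1-b$. Pairing $f$ with the same curve prolonged at level $\ell$ to life $b/a$ gives $\rho^*\le2a/(2a+b)$. ∎

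### Any Number of Wheels

**Lemma 2.** Apply the price law with alarms of type $[a,b]$, where $b<1$, and with

$$
\rho<\frac{a(1-b)}{b\,C_m}. \tag{16}
$$

If the demand on $[0,t]$ has load less than $\rho$, then $\hat d_i(t)<L_i$ for every wheel.

**Proof.** We first show that $\sum_i\mu_i\le S$. Suppose a batch $\mathcal B$ spans $k$ dimensions, and let

$$
Z=\Big\{\sum_{j\in\mathcal B}t_jq_j:\ |t_j|\le1\Big\}.
$$

Choose $o_1,\dots,o_k\in Z$ with the largest absolute determinant in this span, and let $\xi_1,\dots,\xi_k$ be the dual basis. By Cramer's rule and maximality, $|\xi_l^To|\le1$ for all $o\in Z$. That is, $\sum_{i\in\mathcal B}|\xi_l^Tq_i|\le1$.

Since $q_i=\sum_l(\xi_l^Tq_i)o_l$, we have $\mu_i\le\sum_l|\xi_l^Tq_i|$. Summing over the batch gives $\sum_{i\in\mathcal B}\mu_i\le k$. Each batch lies in the space $E$ that preceded its formation, so successive batches span at most $3$, $2$ and $1$ dimensions. Together with $\mu_i\le1$, this proves the claim.

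Next choose $v^*$ with $Gv^*=\tau$ and $\int_0^t|v_i^*|\,dt'\le\rho L_i$. For batched wheels, $\rho L_i\le M_i$. The axes of all other wheels lie in $E$, so $w_i=v_i^*/M_i$ is feasible in Eq. (11) at every instant. Prices never decrease, and therefore

$$
\sum_i\int p_i|w_i|\,dt'\le\sum_i\int p_i\frac{|v_i^*|}{M_i}\,dt'\le\sum_ip_i(t), \tag{17}
$$

where each integral runs from the batching of wheel $i$ to time $t$.

Let $X_i=\max\{W_i(t)-mh,0\}$. The final price level in Eq. (10) is $\mu_i$. Summing over the completed price levels gives

$$
\int p_i|w_i|\,dt'\ge h\sum_{l=0}^{m_i-1}\frac{\mu_i}{S}(1+h)^l+\mu_iX_i=p_i(t)-\frac{\mu_i}{S}+\mu_iX_i.
$$

With Eq. (17), this yields $\sum_i\mu_iX_i\le\sum_i\mu_i/S\le1$.

After its alarm, a wheel $j$ is idle until it is batched. It then books at most $mhM_j$ for its own virtual input, and at most $M_j\sum_i\mu_iX_i\le M_j$ through Eq. (9). Hence

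$$
\hat d_j\le c_j\left(1+\frac{C_m\rho}{a}\right)\le bL_j\left(1+\frac{C_m\rho}{a}\right)<L_j.\qquad∎
$$

**Theorem 2.** Under Assumptions 1 and 2, every array satisfies

$$
\Theta(G,\mathcal F_{a,b})\ge\frac{a(1-b)}{b(1+\ln S)},\qquad
\Theta(G,\mathcal F)\ge\frac{(\rho^*)^2}{2(1-\rho^*)(1+\ln S)}, \tag{18}
$$

where $S=\min\{N,6\}$. In particular, an array containing four wheels in general position has a positive guarantee if and only if $\rho^*(\mathcal F)>0$. If no wheel is indispensable, meaning that $\ker G$ contains a vector with no zero entry, then also

$$
\Theta(G,\mathcal F_{\rm lin})\ge\frac{2}{1+\sqrt5}>0.618. \tag{19}
$$

**Proof.** For the first bound, use $c_i=e_{f_i}$ in Lemma 2 and let $m\to\infty$. For the second, Eq. (14) supplies alarms of type $[\rho'/2,1-\rho']$ for each $0<\rho'<\rho^*$. Apply Lemma 2 and let $\rho'\to\rho^*$. The equivalence then follows from Theorem 1.

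For Eq. (19) we use the following result [13, Theorem 2.4]: every three-dimensional subspace of a finite-dimensional real normed space is the range of a projection of norm at most $\lambda=(1+\sqrt5)/2$.

Start by adding to $G^\dagger\tau$ enough null motion that every wheel delivers a nonzero torque. Stop when some wheel has used a fraction $\varepsilon$ of its life, which its health reveals. The slopes of the health records now determine $D=\operatorname{diag}\{L_1,\dots,L_N\}$.

Let $\Pi$ be a projection of $(\mathbb R^N,\|\cdot\|_1)$ onto the row space of $GD$, with norm at most $\lambda$. Then $GD\Pi^T=GD$ and $\ker\Pi^T=\ker GD$. From now on, allocate

$$
v=D\Pi^TD^{-1}G^\dagger\tau.
$$

This gives $Gv=\tau$, and $D^{-1}v=\Pi^TD^{-1}v^*$ for every $v^*$ with $Gv^*=\tau$. The absolute row sums of $\Pi^T$ are at most $\lambda$. Thus $d_i\le(\varepsilon+\lambda\Lambda(\tau))L_i$, and the fraction $(1-\varepsilon)/\lambda$ is guaranteed. Let $\varepsilon\to0$. ∎

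### Closed Loop

Let $\mathcal F=\mathcal F_{a,b}$ and fix $b'\in(b,1)$. Let $\hat e_i$ be the booked usage at which $\hat\phi_i\le\ell$ first holds. Use either of the following designs.

- For four wheels in general position, use the median law with $\rho=\min\{1-b',\,2a/(2a+b')\}$ and $c_i=(1-\rho)\hat e_i/b'$.
- For any array, use the price law with $c_i=\hat e_i$ and $0<\rho<a(1-b')/(b'C_m)$.

Let $\omega_d$ and $\dot\omega_d$ be bounded, with $\dot\omega_d$ piecewise continuous. The reference torque is $\tau_d=J\dot\omega_d+\omega_d\times H_d$, where $H_d$ is the total momentum expressed in the desired frame. Define

$$
\eta=[r^T,\ \sqrt\beta\,\sigma_e^T]^T,\qquad\zeta=\min\{\lambda_{\min}(K),\lambda_{\min}(\alpha)\},\qquad L_{\min}=\min_iL_i.
$$

**Theorem 3.** Let Assumptions 1 and 2 hold with $\mathcal F=\mathcal F_{a,b}$, and let $\bar\eta>0$. There are constants $k,\delta_0>0$, depending only on $\bar\eta$, $J$, $G$, the gains, and bounds on $H,\omega_d,\dot\omega_d$, with the following property. Suppose that

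$$
\|\eta(0)\|\le\bar\eta,\qquad
\delta\le\min\left\{\delta_0,\frac{(b'-b)L_{\min}}{3}\right\},\qquad
\Lambda(\tau_d)+\frac{k(\|\eta(0)\|+\delta)}{L_{\min}}<\rho. \tag{20}
$$

Then the closed loop formed by Eqs. (1), (2), (5), (6) and either design is defined on all of $[0,T]$, and

$$
\|\eta(t)\|\le\|\eta(0)\|e^{-\zeta t}+k\delta,\qquad
f_i(d_i(t))\le\hat\phi_i(t)\le f_i(d_i(t)-2\delta). \tag{21}
$$

Here $f_i$ is taken to be $1$ at negative arguments.

**Proof.** *Estimation.* Let $\hat\phi_i^{\,n}$ be the estimate held during window $n$. By Eq. (6), $\hat\phi_i^{\,n+1}$ is the mean of $\phi_i$ over window $n$, weighted by $|u_i|$. Health is nonincreasing, and each window adds at most $\delta$ to the usage. This proves the second statement in Eq. (21). In particular, a wheel is retired only after it has failed.

Since $z_i-v_i=(\hat\phi_i-\phi_i)u_i$, a completed window contributes exactly $\delta(\hat\phi_i^{\,n}-\hat\phi_i^{\,n+1})$ to $\int|z_i-v_i|\,dt$. The unfinished window contributes at most $\delta$ times the current estimate. The sum telescopes, so

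$$
\int_0^t|z_i-v_i|\,dt'\le\delta,\qquad d_i\le\hat d_i\le d_i+\delta. \tag{22}
$$

*Alarms.* The quantities $d_i,\hat d_i,\hat\phi_i$ depend only on $f_i$, $\delta$ and $\int|u_i|\,dt$. Thus $\hat e_i$ is a fixed number for each wheel. By the estimation bounds and Eq. (22),

$$
aL_i\le e_{f_i}\le\hat e_i\le e_{f_i}+3\delta\le b'L_i.
$$

The alarms therefore have type $[a,b']$ in the second design. As in Corollary 1, they have type $[\rho/2,1-\rho]$ in the first.

*Tracking.* Consider an interval $[0,t]$ on which $\|\eta\|\le2\bar\eta$. Suppose that, before $t$, at most one wheel is retired in the first design and none in the second. Then $Gz=u_d$, and Eqs. (1) and (5) give

$$
\dot r=-Kr-\beta\sigma_e+\tfrac14BJ^{-1}G(v-z).
$$

Let $k_1$ bound $\frac14\|BJ^{-1}\|$ for $\|\eta\|\le2\bar\eta$. The Lyapunov function $V=\frac12\|\eta\|^2$ satisfies

$$
\dot V\le-\zeta\|\eta\|^2+k_1\|\eta\|\,\|v-z\|_1.
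$$

The comparison lemma and Eq. (22) yield

$$
\|\eta(t)\|\le\|\eta(0)\|e^{-\zeta t}+k_1N\delta,\qquad
\int_0^t\|\eta\|\,dt'\le\frac{\|\eta(0)\|+k_1N\delta}{\zeta}. \tag{23}
$$

With $\delta_0=\bar\eta/(2k_1N)$, the error stays strictly below $2\bar\eta$.

*Survival.* Since $H=\tilde RH_d$ and $B$ is invertible, $u_d$ is a smooth function of $(\eta,\omega_d,\dot\omega_d,H_d)$. It equals $\tau_d$ at $\eta=0$. Hence $\|u_d-\tau_d\|\le k_2\|\eta\|$ on the bounded set considered, for some constant $k_2$.

Add $G^\dagger(u_d-\tau_d)$ to a clairvoyant allocation of $\tau_d$. This shows that the load of $u_d$ on $[0,t]$ is at most

$$
\Lambda(\tau_d)+\frac{k_2\|G^\dagger\|}{L_{\min}}\int_0^t\|\eta\|\,dt'.
$$

By Eq. (23), we can fix $k\ge k_1N$ so that Eq. (20) makes this less than $\rho$. Lemma 1 then excludes a second retirement at time $t$ in the first design. Lemma 2 excludes any retirement in the second.

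Finally, $\int|u_i|\,dt\le(L_i+\delta)/\underline\phi$, so only finitely many windows close. Allocation switches and failures are also finite in number, and the dynamics are locally Lipschitz in the state between these events. The solution therefore extends to $T$, and Eq. (23) gives the first statement in Eq. (21). ∎

The constants do not depend on the mission length. For four wheels, the guaranteed fraction approaches the optimum in Eq. (15) as $b'\to b$, $\delta\to0$ and $\|\eta(0)\|/L_{\min}\to0$.

## Worked Cases

The following cases are analytical and use the two arrays of Reference 1. Its four-wheel pyramid is in general position and has null vector $(1,-1,-1,1)$. Its six-wheel array contains four wheels in general position and has null vector $(1,-1,1,-1,1,-1)$.

### Case 1: Pseudo-Inverse Allocation

Consider the pyramid with proportional wear and exact health. The allocation $u=(G\Phi)^\dagger\tau$, with $\Phi=\operatorname{diag}\{\phi_i\}$, minimizes $\sum_iv_i^2/\phi_i^2$. Let $L_1=L_2=L$ and $L_3=L_4=\kappa L$.

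In the coordinates of Eq. (7), repeat a cycle of two maneuvers:

- first, $y=\psi(0,0,1,1)$ with $\int|\psi|\,dt=\chi$;
- second, $y=\psi(1,-1,0,0)$ with $\int|\psi|\,dt=\chi/\kappa$.

A clairvoyant that takes $x=0$ can fly any number of cycles below $\kappa L/\chi$.

Under the pseudo-inverse, symmetry keeps $\phi_1=\phi_2$ and $\phi_3=\phi_4$. During the first maneuver,

$$
|v_1|=\frac{\phi_1^2}{\phi_1^2+\phi_3^2}|\psi|\ge\frac{|\psi|}{1+\phi_1^{-2}}.
$$

The total impulse of such maneuvers that can be flown before a pair fails is therefore at most

$$
\int_0^L\left(1+f_1(s)^{-2}\right)ds=L\left(1+\frac1{\underline\phi}\right).
$$

Once a pair has failed, the cycle can no longer be flown. The pseudo-inverse thus completes at most the fraction $(1+1/\underline\phi)/\kappa$ of the clairvoyant's cycles, which tends to zero as $\kappa$ grows. For $\underline\phi=0.3$ and $\kappa=20$, this fraction is below $22\%$. The median law guarantees every fraction below $2/3$, for all $\kappa$.

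### Case 2: Influence of the Detection Time

Table 1 evaluates Theorems 1 and 2. In its last row, health stays at $1$ until failure. Pairing such a curve with a much longer one gives $\rho^*=0$.

**Table 1. Best guaranteed fraction of the clairvoyant life.**

| Knowledge of wear | Four wheels (exact) | Six wheels (bounds) |
|---|---|---|
| Proportional wear | $2/3$ | $0.618$ to $2/3$ |
| Detected at 30% of life | $2/3$ | $0.25$ to $2/3$ |
| Detected between 25% and 50% of life | $1/2$ | $0.089$ to $1/2$ |
| Detected at 90% of life | $1/10$ | $0.035$ to $1/10$ |
| No symptom before failure | $0$ | $0$ |

### Discussion

Equation (15) turns a life requirement into a detector specification. Four wheels guarantee a fraction $\rho\le2/3$ over $\mathcal F_{a,b}$ exactly when

$$
b\le1-\rho\qquad\text{and}\qquad\frac ba\le\frac{2(1-\rho)}{\rho}.
$$

The first condition limits how late detection may occur. The second limits how uncertain the life may be once wear is detected. An alarm at exactly one third of life is as good, in the worst case, as knowing every wear curve at launch.

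These values rely on the impulse law in Eq. (2), and other wear laws may give different constants. Saturation and measurement noise are not covered. The median law does keep $|z_i|\le y_{(4)}-y_{(1)}$, which in the units of Eq. (7) is twice the smallest possible peak torque. Lemmas 1 and 2 hold for arbitrary demands, so they also apply to torques requested by other tracking or disturbance-rejection laws.

## Conclusion

For four wheels in general position with impulse-driven wear, exact health readings and no actuator limits, the best deterministically guaranteed life was found for every scale-invariant class of wear curves. It is determined by pairs of curves, never exceeds two thirds of the clairvoyant life, and is approached with one alarm per wheel. For threshold detection, an adaptive controller with noise-free measurements approaches this guarantee while tracking attitude and estimating health.

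For larger arrays, the same formula bounds the guarantee from above whenever four wheels are in general position, and decides whether it is positive. Whether the formula remains exact for five or more wheels is open, as is the effect of torque and momentum limits.
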